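\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\clR}{\overline{\mathcal{R}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dz}[1]{\langle #1\rangle}
\newcommand{\perr}{p^*_{\mathsf{err}}}

\title{The Sharp Noise Threshold for Multi-Dimensional\\ Modulo-Hysteresis Sampling at High Dynamic Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-dimensional modulo-hysteresis operator of Florescu and Bhandari folds a bandlimited signal in steps of height $h$, with each fold acting across a whole band of the domain. We determine how many samples per band cross-section are needed, in the worst case, to undo the folding exactly (up to a constant) under white Gaussian noise of variance $\sigma^2$. Let $J$ be the number of observed bands, $W$ the time-bandwidth product of the window along the bands, and $\rho$ the ratio of the amplitude bound to $h$. As $\rho\to\infty$, the minimax error probability drops from $1$ to $0$ at
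\[
8(\sigma/h)^2\log\big(J(W+\sqrt{\rho W})\big)
\]
samples. This holds in every dimension $D\ge2$, for a fixed ratio of modulo threshold to $h$, under the original condition on the width of the bands. The window must have at least $10\rho$ samples along the bands and span one inverse bandwidth in each direction, and the sampling period along the bands must satisfy $\rho^{-O(1)}\le\Omega_1T_1\le1/5$. The previous guarantee required $\Omega_1T_1<1/(2\rho)$, and for $D=2$ its error bound does not vanish as the sampling rate grows. When $\Omega_1T_1$ is bounded below, a linear-time decoder attains the threshold.
\end{abstract}

\tableofcontents

\section{Introduction}

Classical sampling theory assumes that a sample of any size can be recorded. An analog-to-digital converter (ADC) has a finite range, and what lies outside that range is lost. One remedy is to fold the signal into the range before it is sampled. The loss is then replaced by an inverse problem, in which an unknown integer has to be found at every sample. This paper asks how much noise that problem tolerates for multi-dimensional signals.

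\subsection{Unlimited sensing and modulo-hysteresis}

In the Unlimited Sensing Framework (USF) of Bhandari, Krahmer and Raskar \cite{BKR}, a signal of bandwidth $\Omega$ is recovered from its modulo samples by finite differences when the sampling period is at most $1/(2\Omega e)$. For finite-energy signals and noiseless data, any rate above Nyquist suffices \cite{BK,RO}. Romero and Shafkulovska \cite{RS} showed that on a uniform grid the inversion is unstable in general, and stable under an energy bound. The finite-difference conditions under bounded noise were tightened in \cite{Yan}. Fanuel and Tyagi \cite{FT} estimate smooth multivariate functions from noisy modulo samples, with approximation rather than exact unfolding as the goal. One-dimensional encoders with hysteresis were analysed in \cite{FKB} and generalized in \cite{BJ}.

The closest work is that of Florescu and Bhandari \cite{FB}. Their operator divides the domain into bands and folds a whole cross-section of a band at once. The $N^B$ samples of a cross-section, which we call a \emph{cell}, then share one unknown integer, so the noise can be averaged. Their main theorem bounds from below the probability that all these integers are found.

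\paragraph{Motivation for a sharp threshold}
That theorem leaves three gaps. It requires a sampling rate along the bands proportional to the amplitude. For images ($D=2$) its success probability does not tend to one as the sampling rate grows. Finally, it has no converse, and we know of no later improvement or converse for this operator. It is natural to expect the required $N^B$ to be governed by the logarithm of the number of cells, or of the number of folds. We show that the correct count can be much smaller than both, because only few folds of a bandlimited signal can fall extremely close to sampling instants.

\paragraph{Contributions}
We use the operator and the recovery criterion of \cite{FB}. Our results hold under assumptions (A1)--(A3) of Section~\ref{sec:problem}, once the dynamic range $\rho$ is large enough. Put $G=J(W+\sqrt{\rho W})$.
\begin{enumerate}[leftmargin=*,label=$\mathrm{C}_{\arabic*})$]
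\item We bound the minimax error probability from above and below (Theorem~\ref{th:main}). If the oversampling along the bands is at most polynomial in $\rho$, the bounds give a sharp threshold at $N^B=8(\sigma/h)^2\log G$ (Corollary~\ref{cor:threshold}).
\item The guarantee covers $D=2$, and the sampling period along the bands need not depend on the amplitude.
\item We give a linear-time decoder that attains the threshold when the oversampling along the bands is bounded (Theorem~\ref{th:fast}).
\item We bound the number of steep, nearly integer samples of a bounded bandlimited function, uniformly in the function (Proposition~\ref{prop:integer}).
\end{enumerate}

Several tools are borrowed. Lemma~\ref{lem:slices} adapts the finite-difference recovery of \cite{BKR}, and estimating locally before unwrapping follows \cite{FT}. Trapping the integer points of a graph on an algebraic curve is the idea of Bombieri and Pila \cite{BP}. We implement it with the auxiliary polynomial and extrapolation method of transcendence theory; see \cite{Sur} for a related count. Lemma~\ref{lem:forecast} is a variant of weighted majority with sleeping experts \cite{LW,FSSW}, and mistakes were traded against abstentions in \cite{SZB}. Asymmetric thresholds are standard in variable selection \cite{BNST}. Reciprocal weights for right and wrong guesses appear in quantum query complexity \cite{BT}.

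\paragraph{Notation}
We write $\dz{x}$ for the distance from $x\in\R$ to $\Z$, and $\Delta$ for the forward difference. Logarithms are natural unless a base is shown. For a standard Gaussian $\xi$ we put $Q(x)=\Pr(\xi>x)$, and we use $\Pr(|\xi|\ge x)\le e^{-x^2/2}$ for $x\ge0$. A function is \emph{$M$-smooth} if it and its partial derivatives of all orders are bounded in modulus by $M$.

\section{Multi-dimensional modulo sampling}

\subsection{Modulo-hysteresis acquisition}

Let $D\ge2$, let $\mathbf V$ be an invertible $D\times D$ matrix and let $\mathbf T=\mathrm{diag}\{T_1,\dots,T_D\}$. The space $\mathsf{PW}_{\boldsymbol\Omega}$ consists of the real $f\in L^2(\R^D)$ for which $f(\mathbf V\cdot)$ has spectrum in $\prod_d(-\Omega_d,\Omega_d)$. We write lattice coordinates as $(t,x)\in\R\times\R^{D-1}$ and call $t$ time. For $b=(b_2,\dots,b_D)\in\Z^{D-1}$, band $b$ is $\R\times\cR_b$, where $\cR_b=\prod_{d\ge2}[b_dB,(b_d+1)B)$. Let $\clR_b$ be the closure of $\cR_b$ and $x_b$ its lowest corner. Let $f_b^+(t)$ and $f_b^-(t)$ be the maximum and minimum of $f(\mathbf V(t,x))$ over $x\in\clR_b$. We need the operator only for $t\ge0$.

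\begin{definition}[Modulo-hysteresis {\cite[Definition 2]{FB}}]
Let $0<h<2\lambda/3$. The state of band $b$ is the right-continuous integer function $m_b(t)$ that starts at
\[
m_b(0)=\big\lfloor (f_b^-(0)+\lambda)/h\big\rfloor-1,
\]
increases by one whenever $f_b^+-hm_b$ reaches $\lambda$, and decreases by one whenever $f_b^--hm_b$ reaches $-\lambda$. These events are the upward and downward \emph{folds}. The output is $z(\mathbf V(t,x))=f(\mathbf V(t,x))-hm_b(t)$ for $x\in\cR_b$.
\end{definition}

\subsection{Problem formulation}\label{sec:problem}

Assume that $N_d=B/T_d$ is a positive integer for $d\ge2$. We observe
\[
y[\mathbf k]=z(\mathbf{VTk})+\eta[\mathbf k],\qquad 1\le k_1\le K,\quad 0\le k_d<J_dN_d\quad(d\ge2),
\]
where the $\eta[\mathbf k]\sim\mathcal N(0,\sigma^2)$ are independent. As in \cite{FB}, a decoder \emph{succeeds} if it returns $f(\mathbf{VTk})+\eta[\mathbf k]+Mh$ on the whole window, for a single integer $M$. The minimax error probability is
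\[
\perr=\inf_{\text{decoders}}\ \sup\big\{\Pr(\text{failure}):f\in\mathsf{PW}_{\boldsymbol\Omega},\ \|f\|_\infty\le A\big\}.
\]
We use the quantities
\begin{gather*}
\rho=A/h,\qquad N^B=\prod_{d\ge2}N_d,\qquad \mu=\frac{h\sqrt{N^B}}{\sigma},\qquad J=\prod_{d\ge2}J_d,\qquad L=KJ,\\
W=\Omega_1T_1K,\qquad W_d=\Omega_dBJ_d\quad(d\ge2),\qquad G=J\big(W+\sqrt{\rho W}\big),
\end{gather*}
and the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item $AB\sqrt D\,\|\boldsymbol\Omega\|_2<\min\{h/2,\,2\lambda-3h\}$.
\item $\Omega_1T_1\le1/5$.
\item $K\ge10\rho$, $W\ge1$, and $W_d\ge1$ for $d\ge2$.
\end{enumerate}
Assumption (A1) is the condition used in \cite{FB} to make the operator well defined.

\subsection{The previous recovery guarantee}

We restate the earlier result for comparison. It is not used in our proofs.

\begin{theo}[{\cite[Theorem 3]{FB}}]\label{th:FB}
Assume (A1). Suppose that for some integer $N\ge1$ we have $(T_d\Omega_de)^NA<h/2$ for all $d$, $(N+1)\Omega_1T_1<1/\rho$, and $N_d>N+1$ for $d\ge2$. Then recovery succeeds with probability at least $(1-e^{-E_1})^L(1-e^{-E_2})^J$, where
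\[
E_1=\frac{\big(h/2-(T_1\Omega_1e)^NA\big)^2}{2^{N+1}\sigma^2}N^B,\qquad
E_2=\frac{\big(h/2-(\max_dT_d\Omega_de)^NA\big)^2}{2^{N+1}\sigma^2}\Big(\min_{d\ge2}N_d\Big)^{D-2}.
\]
\end{theo}

\subsection{Properties of the operator}

\paragraph{Conventions}
From now on (A1)--(A3) hold and $\epsilon\in(0,1/2)$ is fixed. The letter $C$ denotes constants that depend only on $D$, $\lambda/h$ and $\epsilon$. All propositions and lemmas assume that $\rho$ is sufficiently large in terms of these three parameters.

Except in Section~\ref{sec:rec}, we divide amplitudes by $h$ and multiply the $d$-th lattice coordinate by $\Omega_d$. Thus $h=1$, the time step is $T=\Omega_1T_1$, and $\cR_b$ has sides $\beta_d=\Omega_dB$. The input becomes a function $F(t,x)$ with spectrum in $(-1,1)^D$ and $|F|\le\rho$. Let $\cS$ be the class of these inputs. By Bernstein's inequality each $F\in\cS$ is $\rho$-smooth. Assumption (A1) gives
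\begin{equation}\label{eq:band}
\rho\sum_{d\ge2}\beta_d<\min\{\tfrac12,2\lambda-3\},\qquad \rho\beta_d<\tfrac38,\qquad J_d\ge2\rho W_d .
\end{equation}
In particular, $F$ and $\partial_tF$ vary by less than $1/2$ over a cross-section $\{t\}\times\clR_b$. We put $\Lambda=\lceil\log L\rceil$. Then $\Lambda$ is large, and $1/T$, $K$ and $3\rho$ are at most $e^\Lambda$.

\begin{prop}[Folding dynamics]\label{prop:dyn}
Let $F\in\cS$. Then $F_b^+-\lambda<m_b<F_b^-+\lambda$ at all times, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item Between consecutive folds of opposite directions, $F(\cdot,x_b)$ changes by more than $3/2$.
\item If $|\partial_tF|\le v$ on $I\times\clR_b$ for an interval $I$, the folds of band $b$ in $I$ are at least $1/v$ apart.
\item If $s\in\{-1,1\}$ and $s\,\partial_tF>0$ on $[t',t]\times\clR_b$, then
\[
s\,m_b(t)=\max\Big\{s\,m_b(t'),\ \big\lfloor\max_{x\in\clR_b}sF(t,x)-\lambda\big\rfloor+1\Big\}.
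\]
\end{enumerate}
\end{prop}
\begin{proof}See Section~\ref{sec:pf-coarse}.\end{proof}

\section{Detecting the modulo-hysteresis residual}

A \emph{cell} is a pair $c=(k,b)$ of a time index and an observed band, so there are $L$ cells. A \emph{slice} consists of the $J$ cells with a given $k$. The \emph{pattern} of $F$ is $m[k,b]=m_b(kT)$, and a decoder succeeds exactly when it finds $m$ up to an additive integer. Averaging the samples in each cell gives
\begin{equation}\label{eq:model}
Y[c]=\bar F[c]-m[c]+\zeta[c],
\end{equation}
where $\bar F[c]$ is the mean of the samples of $F$ in $c$, and the $\zeta[c]\sim\mathcal N(0,\mu^{-2})$ are independent. A second input is written $F'$, and its pattern $m'$.

\subsection{Coarse detection}

Put $\kappa=\epsilon/4$, $a=(1-\kappa)/2$, $\ell_0=\lceil4000\epsilon^{-3}\rceil$ and $\ell=6\ell_0$. A \emph{run} consists of $\ell$ consecutive cells in one of the $D$ directions. It is \emph{transverse} if it lies in a slice.

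\begin{definition}[Typical noise]
An array $\zeta$ is \emph{typical} if
\begin{enumerate}[label=(N\arabic*)]
\item each run has fewer than $\ell_0$ cells with $|\zeta|\ge\kappa/10$;
\item each slice has fewer than $\ell_0$ cells with $|\zeta|\ge a$ and none with $|\zeta|\ge\ell_0$, and the mean of $\zeta$ over the slice has modulus less than $\ell_0/\sqrt J$.
\end{enumerate}
\end{definition}

\begin{definition}[Close inputs]
Inputs $F,F'\in\cS$ are \emph{close with offset $M\in\Z$} if $|\bar F-\bar F'-M|<\kappa$ on every cell, and every run in the time direction contains a cell with $m-m'=M$.
\end{definition}

\begin{prop}[Coarse detection]\label{prop:coarse}
If
\begin{equation}\label{eq:snr}
L^\epsilon J\le e^{(1-\epsilon)\mu^2/8},
\end{equation}
then $\zeta$ is typical with probability at least $1-Ce^{-\mu^2}$. Moreover, if $F,F'\in\cS$ and typical arrays $\zeta,\zeta'$ give the same $Y$ in \eqref{eq:model}, then $F$ and $F'$ are close.
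\end{prop}
\begin{proof}See Section~\ref{sec:pf-coarse}.\end{proof}

\subsection{Folds at the sampling instants}

Close inputs can still have different patterns. If a fold falls exactly on a sampling instant, an arbitrarily small change of the input moves it to either side. The next result shows that about $W+\sqrt{\rho W}$ folds per band can be placed in this way.

\begin{prop}[Many folds at sampling instants]\label{prop:many}
There are a real trigonometric polynomial $\phi$, with frequencies in $[-\frac12,\frac12]$ and $|\phi|\le\rho/2$, and a set $\cK\subset\{2,\dots,K\}$ with $|\cK|\ge(W+\sqrt{\rho W})/200$, with the following property. Apply the folding rule to $F_b^\pm=\phi$, starting from the state $\lceil\phi(0)+\lambda\rceil-2$. Then $\phi'\neq0$ at every fold in $[0,W]$, and there is an upward fold at $kT$ for each $k\in\cK$.
\end{prop}

In the other direction, steep near-coincidences are rare.

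\begin{prop}[Nearly integer samples]\label{prop:integer}
Let $\phi:\R\to\R$ be $2\rho$-smooth and let $1\le R\le\rho$. At most $2\Lambda^8(W+R)$ indices $k\in\{1,\dots,K\}$ satisfy both
\[
\dz{\phi(kT)}\le\exp(-\Lambda^{10}R)\qquad\text{and}\qquad|\phi'(kT)|\ge\frac{\rho}{5R}.
\]
\end{prop}
\begin{proof}Both propositions are proved in Section~\ref{sec:pf-instants}.\end{proof}

\subsection{Fine detection}

The decoder will test a candidate input more strictly on some cells than on others. The strictness is set by a weight, and the total weight replaces the number of cells in the union bound.

\begin{prop}[Separating weights]\label{prop:weights}
One can assign to every $F\in\cS$ weights $w_F[c]\ge0$ with $\sum_cw_F[c]\le\Lambda^CG$ so that the following holds. If $F,F'$ are close with offset $M$ and $m-m'$ is not identically $M$, then some cell $c$ satisfies
\[
m[c]-m'[c]\ne M\qquad\text{and}\qquad w_F[c]\,w_{F'}[c]\ge1 .
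\]
\end{prop}
\begin{proof}See Section~\ref{sec:pf-weights}.\end{proof}

\section{Input reconstruction}\label{sec:rec}

\subsection{Recovery guarantees and their converse}

\begin{theo}[Minimax error of noisy reconstruction]\label{th:main}
For $D\ge2$, $\lambda/h>3/2$ and $\epsilon\in(0,1/2)$ there is $\rho_0=\rho_0(D,\lambda/h,\epsilon)$ with the following property. If $\rho\ge\rho_0$ and (A1)--(A3) hold, then for every $\sigma>0$
\[
1-\big(1-Q(\mu/2)\big)^{G/200}\ \le\ \perr\ \le\ L^\epsilon\,G\,e^{-(1-\epsilon)\mu^2/8}.
\]
\end{theo}
\begin{proof}See Section~\ref{sec:pf-rec}.\end{proof}

\begin{cor}[Sharp threshold]\label{cor:threshold}
Fix $D\ge2$, $\lambda/h$ and $\theta\in(0,1)$. Let the other parameters vary subject to (A1)--(A3), with $\rho\to\infty$ and $\log K=O(\log G)$. Then
\[
\perr\to
\begin{cases}
0&\text{if }N^B\ge(1+\theta)\,8(\sigma/h)^2\log G,\\
1&\text{if }N^B\le(1-\theta)\,8(\sigma/h)^2\log G.
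\end{cases}
\]
The condition on $K$ holds in particular when $\Omega_1T_1\ge\rho^{-O(1)}$.
\end{cor}
\begin{proof}
We have $G\ge J\ge2\rho$ and $\log L=O(\log G)$. In the first case the upper bound is at most $G^{-\theta+O(\epsilon)}$, and we take $\epsilon$ small. In the second case $Q(\mu/2)\ge G^{-1+\theta-o(1)}$, so the lower bound tends to one. The last claim follows from $K=W/(\Omega_1T_1)$.
\end{proof}

The decoder behind Theorem~\ref{th:main} searches over all inputs, and we make no claim about its cost. If $G$ is replaced by $L$, there is a fast one.

\begin{theo}[Linear-time reconstruction]\label{th:fast}
Under the hypotheses of Theorem~\ref{th:main}, there is an explicit decoder that uses at most $C$ arithmetic operations per sample and fails with probability at most $L^{1+\epsilon}e^{-(1-\epsilon)\mu^2/8}$.
\end{theo}
\begin{proof}See Section~\ref{sec:pf-rec}.\end{proof}

Since $L\le G/(\Omega_1T_1)$, this decoder attains the threshold of Corollary~\ref{cor:threshold} when $\Omega_1T_1$ is bounded below.

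\subsection{Comparison to the previous guarantee}

The exponents in Theorem~\ref{th:FB} satisfy
\[
E_1\le\frac{\mu^2}{16},\qquad E_2\le\frac{h^2}{16\sigma^2}(N^B)^{(D-2)/(D-1)}.
\]
For $D=2$ the resulting error bound stays away from zero however large $N^B$ is. For $D\ge3$ its exponent is sublinear in $N^B$. Theorem~\ref{th:main} gives the exponent $(1-\epsilon)h^2N^B/(8\sigma^2)$ in all dimensions, and shows that the constant $1/8$ cannot be increased. It also replaces $\Omega_1T_1<1/(2\rho)$ by $\Omega_1T_1\le1/5$. On windows with $W\ge2\rho$ this lowers the sampling rate along the bands by a factor of at least $2\rho/5$. In return we assume (A3) and $\rho\ge\rho_0$, which Theorem~\ref{th:FB} does not.

As an example, fix $\sigma/h$ and take $D=2$, $W$ and $W_2$ of order one, and $K$ and $J$ of order $\rho$. There are about $\rho^2$ cells, and there can be about as many folds, but $G$ has order $\rho^{3/2}$. In units of $(\sigma/h)^2\log\rho$, the threshold for $N^B$ is $12$, while a union bound over the cells gives $16$. The first factor in Theorem~\ref{th:FB} needs at least $32$, and its second factor tends to zero.

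\section{Proofs}

\subsection{Operator properties and coarse detection}\label{sec:pf-coarse}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:dyn} (Folding dynamics)}]
Put $\omega=\rho\sum_{d\ge2}\beta_d$, so that $F_b^+-F_b^-\le\omega$. The initial state lies in $(F_b^-(0)+\lambda-2,\,F_b^-(0)+\lambda-1]$. After an upward fold at time $\tau$ the state is $F_b^+(\tau)-\lambda+1$, and downward folds are symmetric. In each case \eqref{eq:band} gives $F_b^+-\lambda<m_b<F_b^-+\lambda$, and this persists until the next fold.

After an upward fold at $\tau$, the next fold occurs when $F_b^+=F_b^+(\tau)+1$ or when $F_b^-=F_b^+(\tau)-2\lambda+1$. In the second case $F(\cdot,x_b)$ has dropped by at least $2\lambda-1-2\omega>3/2$. With the symmetric statement this gives (a). It also gives (b), because $F_b^\pm$ and $F(\cdot,x_b)$ are $v$-Lipschitz on $I$.

In (c) with $s=1$, both $F_b^\pm$ increase. Hence all folds are upward, and $m_b(t)$ is the least integer that is at least $m_b(t')$ and exceeds $F_b^+(t)-\lambda$. The case $s=-1$ is symmetric.
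\end{proof}

\begin{lem}[Affine runs]\label{lem:run}
Let $g_j=\alpha+\beta j$ for $1\le j\le\ell$, with $|\beta|\le3/4$. Suppose that $\dz{g_j}>\kappa/4$ for fewer than $2\ell_0$ indices. Then all $g_j$ are within $3\kappa/4$ of the same integer.
\end{lem}
\begin{proof}
Call $j$ good if $\dz{g_j}\le\kappa/4$. For $1\le i\le2\ell_0$ there are at least $4\ell_0$ pairs $(j,j+i)$, so one of them consists of good indices. Hence $\dz{i\beta}\le\kappa/2$. The case $i=1$ gives $|\beta|\le\kappa/2$, and induction gives $|i\beta|\le\kappa/2$ for all $i\le2\ell_0$. Every index is within $2\ell_0$ of a good one, so $\dz{g_j}\le3\kappa/4$ for all $j$. Consecutive terms differ by at most $\kappa/2$, so their nearest integers agree.
\end{proof}

\begin{lem}[Slice constants]\label{lem:slices}
Let $Z[k]=\phi(kT)+M[k]+\xi[k]$ for $1\le k\le K$, where $\phi$ is $2\rho$-smooth, $M[k]\in\Z$ and $|\xi[k]|\le C\rho^{-1/2}$. Then $M$ can be computed from $Z$, up to an additive constant, in $O(K\log\rho)$ operations.
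\end{lem}
\begin{proof}
Let $N=\lceil\log_5(8\rho)\rceil$. By (A2), $|\Delta^N\phi(kT)|\le2\rho T^N\le1/4$. Also $|\Delta^N\xi|\le2^NC\rho^{-1/2}<1/4$, since $2^N\le2(8\rho)^{0.44}$. Rounding $\Delta^NZ$ therefore gives $\Delta^NM$. Summing $N$ times gives an integer sequence $M_{N-1}$ such that $M-M_{N-1}$ is a polynomial of degree at most $N-1$.

Suppose that $M-M_r$ is a polynomial of degree at most $r$, where $1\le r<N$. Its $r$-th difference is an integer constant $j$. Take the $r$-th difference of $Z-M_r$ at $k=1$ with step $q=\lfloor(K-1)/r\rfloor$. It equals $jq^r$ up to an error of at most $2^r(2\rho+1)$. This error is less than $q^r/2$: for $r=1$ because $K\ge10\rho$, and for $r\ge2$ because $(q/2)^r\ge(\rho/N)^2$. So rounding gives $j$, and we put $M_{r-1}[k]=M_r[k]+j\binom kr$. At the end $M-M_0$ is constant.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:coarse} (Coarse detection)}]
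Condition \eqref{eq:snr} gives $L\le e^{\mu^2/(8\epsilon)}$ and $Je^{-a^2\mu^2/2}\le e^{-\epsilon\mu^2/16}$. By independence and a union bound, $\zeta$ fails to be typical with probability at most
\[
L\Big(D\,2^\ell e^{-\ell_0\kappa^2\mu^2/200}+e^{-\ell_0\epsilon\mu^2/16}+2e^{-\ell_0^2\mu^2/2}\Big)\le Ce^{-\mu^2}.
\]

For the second claim put $g=\bar F-\bar F'$ and $u=m-m'$, so that $g-u=\zeta'-\zeta$. On a transverse run in direction $d$, the values of $g$ are samples with step $\beta_d$ of a $2\rho$-smooth function. By \eqref{eq:band}, their first differences are at most $3/4$ and their second differences at most $1/\rho$ in modulus. Hence $g$ is within $\ell^2/\rho\le\kappa/50$ of the affine sequence through its first two values. By (N1), $\dz{g}<\kappa/5$ except at fewer than $2\ell_0$ cells of the run. Lemma~\ref{lem:run} shows that $g$ is at distance less than $\kappa$ from one integer on the whole run. Overlapping runs connect each slice, because $J_d\ge\ell$. So there are integers $M[k]$ with $|g[k,b]-M[k]|<\kappa$ on all cells.

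If $u[k,b]\ne M[k]$, then $|\zeta|+|\zeta'|>2a$ at that cell. By (N2) this happens at fewer than $2\ell_0$ cells of a slice, and there $|u-M[k]|\le2\ell_0$. The mean of $g$ over slice $k$ is $\phi(kT)$ for a $2\rho$-smooth $\phi$, and
\[
|\phi(kT)-M[k]|\le2\ell_0/\sqrt J+4\ell_0^2/J\le C\rho^{-1/2}.
\]
Thus the zero sequence has a representation as in Lemma~\ref{lem:slices} with integer part $M[k]$. It also has one with integer part zero. Hence $M[k]$ is a constant $M$.

Finally, by (N1) each run contains a cell where $|\zeta|$ and $|\zeta'|$ are both below $\kappa/10$. At such a cell $u=M$.
\end{proof}

\subsection{Folds at the sampling instants}\label{sec:pf-instants}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:many} (Many folds at sampling instants)}]
Suppose first that $W\ge\rho/100$. Let $q=\lceil2\pi/T\rceil$ and
\[
\phi(t)=\lambda+\alpha\sin\frac{\pi t}{qT},
\]
where $\alpha\in[2\lambda,2\lambda+1]$ is chosen so that neither extreme value of $\phi$ lies in $\pm\lambda+\Z$. Then $\phi'\ne0$ at every fold. At a minimum of $\phi$ the state is less than $\phi+\lambda=2\lambda-\alpha\le0$. So the following passage through the level $\lambda$ is an upward fold. These passages occur at the times $kT$ with $k$ a positive multiple of $2q$, and we let $\cK$ consist of those $k\le K$. Since $2qT\le13$, we have $|\cK|\ge W/14$. This suffices because $W+\sqrt{\rho W}\le11W$.

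Now suppose that $W<\rho/100$. Put
\[
R=\sqrt{\rho W},\qquad n=\lfloor R/20\rfloor,\qquad q=\lfloor K/n\rfloor,\qquad v=1/(qT).
\]
Then $W<R/10$, $q\ge2$ and $vR\le2nR/W\le\rho/10$. Let $p$ be the polynomial of degree at most $n$ that interpolates $\psi(u)=\arcsin(\sqrt u)/\sqrt u$ at the nodes $u_i=\sin^2(iqT/R)\in[0,\frac1{100}]$, $0\le i\le n$. Define
\[
\phi(t)=\lambda+vR\sin(t/R)\,p\big(\sin^2(t/R)\big).
\]
Its frequencies are at most $(2n+1)/R\le1/2$ in modulus, and $\phi(iqT)=\lambda+i$.

The Taylor coefficients of $\psi$ are positive. Hence Newton's form $p(u)=\sum_jc_j\prod_{i<j}(u-u_i)$ has $c_0=1$ and $c_j\ge0$, and the interpolation remainder is nonnegative on $[u_n,1)$. Therefore
\[
\sum_jc_j\,0.99^j\le\sum_jc_j\prod_{i<j}(1-u_i)=p(1)\le\psi(1)=\pi/2 .
\]
For $u\in[0,1]$ we have $|u-u_i|\le1-u_i$, so $|p(u)|\le\pi/2$ and $|\phi|\le\rho/2$. For $u\in[0,\frac1{100}]$ we get $|p'(u)|\le\sum_jjc_j100^{1-j}\le2$, and so $p(u)+2up'(u)\ge0.94$. With $u=\sin^2(t/R)$ this shows that
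\[
\phi'(t)=v\cos(t/R)\big(p(u)+2up'(u)\big)>0\qquad\text{on }[0,W].
\]
The initial state is $\lceil2\lambda\rceil-2$, so there is an upward fold at $iqT$ whenever $2\lambda\le i\le n$. These give at least $R/21$ indices $k=iq$, and $W+R\le1.1R$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:integer} (Nearly integer samples)}]
Put $\delta=\exp(-\Lambda^{10}R)$ and $R^*=\Lambda^4R$. Let $E$ be the set of times $t=kT$, $1\le k\le K$, with $\dz{\phi(t)}\le\delta$, and let $y(t)$ be the integer nearest to $\phi(t)$. Call $t_0\in E$ \emph{dense} if $[t_0-r,t_0+r]$ contains at least $\Lambda^4r$ points of $E$ for each $r=1,2,4,\dots$ with $r\le R^*$.

Every other point of $E$ is the centre of an interval that violates this condition. A minimal subcover of these intervals covers no point more than twice and lies in $[-R^*,W+R^*]$. So at most $\Lambda^4(W+2R^*)\le2\Lambda^8(W+R)$ points are not dense. It remains to show that $|\phi'(t_0)|<\rho/(5R)$ at a dense point. We translate so that $t_0=0$.

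\emph{Step 1: an auxiliary polynomial.} Siegel's lemma states that a homogeneous linear system with $N$ unknowns, at most $N/2$ equations and integer coefficients bounded by $H\ge1$ has a nonzero integer solution bounded by $NH$. It gives a nonzero $P\in\Z[X_1,X_2]$, of degree less than $2\Lambda^2$ in each variable and with coefficients bounded by $e^{C\Lambda^3}$, such that
\begin{equation}\label{eq:curve}
P(t/T,y(t))=0
\end{equation}
for $\Lambda^4$ points $t\in E\cap[-1,1]$. By Taylor's formula, $\phi$ extends to an entire function with $|\phi(z)|\le2\rho e^{|z|}$. Put $\Phi(z)=P(z/T,\phi(z))$. For $1\le r\le R^*$ we have
\[
|\Phi(z)|\le e^{C\Lambda^3r}\quad(|z|\le7r),\qquad
|\Phi(t)-P(t/T,y(t))|\le\delta e^{C\Lambda^3}\quad(t\in E).
\]

\emph{Step 2: extrapolation.} Let $r\le R^*$ be a power of two, and suppose that \eqref{eq:curve} holds at $q=\Lambda^4r$ points of $E\cap[-r,r]$. These nodes are at least $T$ apart. Lagrange interpolation, with Hermite's remainder integral over $|z|=7r$, gives
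\[
|\Phi(z)|\le q\,(3r/T)^q\,\delta e^{C\Lambda^3}+2^{1-q}e^{C\Lambda^3r}\le\tfrac12\qquad(|z|\le2r).
\]
Here the first term is at most $\exp(C\Lambda^9R-\Lambda^{10}R)$. For $t\in E\cap[-2r,2r]$, the integer $P(t/T,y(t))$ now has modulus less than one, so it vanishes. If $2r\le R^*$, density supplies the hypothesis for $2r$. By induction, $|\Phi|\le1/2$ on $|z|\le R^*$.

\emph{Step 3: the slope.} Write $P=\sum_{j\le n}P_j(X_1)X_2^j$ with $P_n\ne0$. We have $n\ge1$, since \eqref{eq:curve} holds at more than $2\Lambda^2$ distinct times. The polynomial $P_n$ has fewer than $2\Lambda^2$ roots. So there is $r\in[R^*/2,R^*]$ such that $r/T$ is at distance at least one from all their moduli. As $P_n$ has integer coefficients, $|P_n(z/T)|\ge1$ on $|z|=r$. The identity
\[
P_n(z/T)\phi(z)^n=\Phi(z)-\sum_{j<n}P_j(z/T)\phi(z)^j
\]
then gives $|\phi|\le e^{C\Lambda^3}$ on that circle, and hence on $|z|\le R^*/2$. By Cauchy's estimates, a Taylor polynomial of $\phi$ at $0$ of degree at most $C\Lambda^3$ is within $1$ of $\phi$ on $[-R^*/4,R^*/4]$. It is therefore bounded by $3\rho$ there. Bernstein's inequality for polynomials, at the centre of the interval, yields
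\[
|\phi'(0)|\le C\Lambda^3\rho/R^*=C\rho/(\Lambda R)<\rho/(5R).\qedhere
\]
\end{proof}

\subsection{Construction of the weights}\label{sec:pf-weights}

Taylor's formula has the following consequence. Let $R\ge1$ and $n\ge C(R+\Lambda)$. On a box with sides at most $2R$, a $2\rho$-smooth function is approximated within $e^{-n}$, together with its first derivatives, by a polynomial of total degree at most $n$. Indeed, the errors are at most $2\rho(2DR)^n/n!$.

\begin{lem}[Slope sets]\label{lem:slope}
Let $F\in\cS$, let $I$ be an interval of length at most one, and let $\alpha\le\alpha'$. Consider the times $t\in I$ at which $\partial_tF(t,x)\in[\alpha,\alpha']$ for some $x\in\clR_b$. They are covered by at most $C\Lambda$ disjoint subintervals of $I$, on which $\partial_tF(t,x)\in[\alpha-3,\alpha'+3]$ for all $x\in\clR_b$.
\end{lem}
\begin{proof}
Take a polynomial $P$ of degree at most $C\Lambda$ that is within $1$ of $\partial_tF(\cdot,x_b)$ on $I$. By \eqref{eq:band} it is within $3/2$ of $\partial_tF(\cdot,x)$ for every $x\in\clR_b$. Use the components of $\{t\in I:\alpha-\frac32\le P(t)\le\alpha'+\frac32\}$.
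\end{proof}

For the next lemma, a sequence of integers is revealed one term at a time. Before each term, and depending only on the earlier ones, an \emph{expert} sleeps, passes or names an integer. It is \emph{awake} in the last two cases.

\begin{lem}[Forecasting]\label{lem:forecast}
For a finite set $\cH$ of experts and $v\ge2$, there is a deterministic forecaster that abstains or names an integer before each term, with the following property. Suppose that on some sequence an expert of $\cH$ never names a wrong value and passes $n_{\mathsf{pass}}$ times. Among the terms at which this expert is awake, let the forecaster be wrong $n_{\mathsf{err}}$ times and abstain $n_{\mathsf{abs}}$ times. Then
\[
v\,n_{\mathsf{err}}+n_{\mathsf{abs}}\le2v\log|\cH|+4n_{\mathsf{pass}}.
\]
\end{lem}
\begin{proof}
Give each expert mass one. The forecaster names an integer if more than half of the awake mass names it, and abstains otherwise. When the term is revealed, multiply the mass of each awake expert by $1$ if it was right, by $1-1/v$ if it passed, and by $0$ if it was wrong. Then rescale the awake experts to restore their total mass, unless it has become zero.

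The total mass never exceeds $|\cH|$. When the given expert is awake, the rescaling factor is at least $1$. It is at least $2$ after a wrong forecast, and at least $(1-\frac1{2v})^{-1}$ after an abstention. Hence
\[
(1-1/v)^{n_{\mathsf{pass}}}\,2^{n_{\mathsf{err}}}\,e^{n_{\mathsf{abs}}/(2v)}\le|\cH|.
\]
Take logarithms and use $\log(1-1/v)\ge-2/v$ and $\log2\ge1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:weights} (Separating weights)}]
If $T\ge\Lambda^{-3}$, then $L\le\Lambda^3G$ and we take $w_F\equiv1$. Assume from now on that $T<\Lambda^{-3}$.

Order the cells by time, and by a fixed order of the bands within each slice. Let $c_1$ be the first cell, and put $m^\circ=m-m[c_1]$ and $F^\circ=F-m[c_1]$. Then $|F^\circ|\le2\rho+\lambda$. For $c=(k,b)$ let $S_c=[(k-1)T,kT]\times\clR_b$.

\medskip
\emph{Step 1: active cells.} Call $c=(k,b)$ \emph{active} for $F$ if $\ell<k\le K-\ell$ and, on $[(k-\ell)T,(k+\ell)T]$, band $b$ has a fold or $F(\cdot,x_b)$ oscillates by at least one. We claim that for $v\ge1$
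\begin{equation}\label{eq:active}
\#\{c\text{ active}:\ |\partial_tF|\le v\text{ somewhere on }S_c\}\le C\Lambda JWv .
\end{equation}
In one band, Lemma~\ref{lem:slope} covers the relevant times by at most $C\Lambda W$ intervals $I$, of total length at most $W$, on which $|\partial_tF|\le v+3$. Among the cells whose time step meets $I$, all but $C$ have $[(k-\ell)T,(k+\ell)T]\subset I$. By Proposition~\ref{prop:dyn}(b), at most $C(1+v|I|)$ of these are active because of a fold. If one of them is active because of oscillation, then $2\ell T(v+3)\ge1$, and $I$ contains at most $C(1+v|I|)$ sampling instants in all. Summing over the intervals and bands proves \eqref{eq:active}.

\medskip
\emph{Step 2: experts.} Put $v_0=\Lambda^3(1+\sqrt{\rho/W})$, so that $JWv_0=\Lambda^3G$. A \emph{scale} is a power of two $v\in[v_0,\rho]$. There are at most $C\Lambda$ scales, possibly none. In Steps 2--4 we fix a scale and put
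\[
R=\rho/v\in[1,\sqrt{\rho W}],\qquad \delta=\tfrac12\exp(-\Lambda^{10}R),\qquad n=\lceil\Lambda^{11}R\rceil .
\]
It is convenient to write $W_1=W$, $\beta_1=T$ and $J_1=v(W+R)$, keeping $J=\prod_{d\ge2}J_d$. In direction $d$, cut the cell indices into $\nu_d\le1+W_d/R$ groups of at most $\lceil R/\beta_d\rceil$ consecutive indices. Products of groups are \emph{blocks}. The sets $S_c$ of a block fill a box with sides at most $2R$. For $d\ge2$, \eqref{eq:band} gives $W_d+R\le2W_dR\le J_d/v$. Hence
\begin{equation}\label{eq:dim}
n\nu_d\le2\Lambda^{11}J_d/v\quad(1\le d\le D),\qquad J_1J/v\le G .
\end{equation}

For each $F$ and each block, choose a polynomial $p$ of total degree at most $n$ such that $|p-F^\circ|<\delta$ and $|\partial_tp-\partial_tF|<1$ on the box. Such polynomials form a nonempty open set, so we may avoid the null sets specified in Steps 3 and 4.

The expert of $F$ is awake at $c=(k,b)$ if $k\ge2$ and, for some sign $s$,
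\[
s\,\partial_tp>1\text{ on }S_c\qquad\text{and}\qquad v/4<s\,\partial_tp(kT,x_b)<4v .
\]
In that case put $u=\max_{x\in\clR_b}sp(kT,x)-\lambda$. The expert passes if $\dz u\le\delta$. Otherwise it names $s\max\{sj,\lfloor u\rfloor+1\}$, where $j$ is the term revealed at $(k-1,b)$. By Proposition~\ref{prop:dyn}(c), it never names a wrong value on the sequence $m^\circ$. Let $\cH_v$ be the set of distinct experts obtained as $F$ ranges over $\cS$.

\medskip
\emph{Step 3: the number of experts.} We show that
\begin{equation}\label{eq:experts}
\log|\cH_v|\le\Lambda^CG/v .
\end{equation}
On one block, the expert is determined by the signs of at most $C\rho L$ numbers $\max_Sq-y$. Here $q$ is one of $\pm p,\pm\partial_tp$, the set $S$ is a possibly degenerate box, $y$ is real, and the list of these tests does not depend on $F$. If $\max_Sq=y$, the maximum is attained in the relative interior of a face of $S$. The restriction of $q-y$ to the affine hull of that face then vanishes at a point together with its gradient.

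For polynomials of degree at most $n'\ge2$ in $j\ge1$ variables, such a point forces the discriminant to vanish. The discriminant is a nonzero polynomial of degree $(j+1)(n'-1)^j$ in the coefficients \cite[Chapter 13]{GKZ}. We use $n'=n$ for $q=\pm p$ and $n'=n-1$ for $q=\pm\partial_tp$, so that the map from $p$ to the restriction is onto. For a vertex the condition is affine in $p$. Multiplying over all tests and faces, we obtain a nonzero polynomial in the coefficients of $p$, of degree at most $C\rho Ln^D\le e^{C\Lambda}$, outside whose zero set no test vanishes. We choose $p$ outside this zero set.

By continuity, the signs of the tests are constant on each component of the complement. The complement of a hypersurface of degree $r$ in $\R^N$ has at most $6(2r)^N$ components \cite[Theorem 2]{War}, and here $N\le(2n)^D$. Multiplying over the blocks and using \eqref{eq:dim} and $D\ge2$, we get
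\[
\log|\cH_v|\le C\Lambda\prod_{d=1}^D(n\nu_d)\le\Lambda^CJ_1J/v^D\le\Lambda^CG/v .
\]

\medskip
\emph{Step 4: the number of passes.} We show that the expert of $F$ passes at most $\Lambda^CG$ times.

Consider first the passes at which the maximum defining $u$ is attained at a vertex $x$ of $\clR_b$. The $2\rho$-smooth function $\phi=sF(\cdot,x)-\lambda$ then has $\dz{\phi(kT)}\le2\delta$ and $\phi'(kT)\ge v/4-3/2\ge\rho/(5R)$. Apply Proposition~\ref{prop:integer} to each band, vertex and sign. It bounds the number of these passes by $C\Lambda^8J(W+R)\le\Lambda^CG$.

At any other pass, $\partial_{d^*}p$ vanishes somewhere on $\{kT\}\times\clR_b$ for some $d^*\ge2$. Cut the time side of each block into $\lceil2\rho\rceil$ equal intervals, each of length at most $1/v$. Together with the bands, they define a grid of closed boxes. We count the grid boxes that meet the zero set of $q=\partial_{d^*}p$.

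For almost every $p$, the polynomial $q$ is nonzero at the grid vertices and, by Sard's theorem, has only nondegenerate critical points on each affine hull of a grid face. We choose $p$ in this way. Then $q$ has at most $n$ zeros on each grid line. By B\'ezout's theorem it has at most $n^j$ critical points on each $j$-dimensional hull. If $q$ vanishes on a grid box, take a face of least dimension $j\ge1$ on which it has a zero. If $j\ge2$, then $q$ has constant sign on the connected boundary of this face, and so has a critical point inside it. Thus the box contains one of the zeros or critical points just counted. Each such point lies in at most $2^D$ boxes of its block.

Summed over the groups in direction $d$, the number of grid coordinates is at most $3J_d$; for $d=1$ this is because $3\rho\nu_1\le3J_1$. Sort the faces by their set $\mathcal I$ of free directions. By \eqref{eq:dim}, the number of boxes in question, over all blocks and all $d^*$, is at most
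\[
C\sum_{\emptyset\ne\mathcal I\subset\{1,\dots,D\}}\ \prod_{d\in\mathcal I}(n\nu_d)\prod_{d\notin\mathcal I}J_d\le\Lambda^CJ_1J/v\le\Lambda^CG .
\]

It remains to see that one grid box holds at most $C\Lambda$ passes of a given sign $s$. By Lemma~\ref{lem:slope}, their times lie in $C\Lambda$ intervals, each of length at most $1/v$, on which $v/5\le s\,\partial_tF\le5v$ throughout the band. On each such interval, $\max_{x\in\clR_b}sF(t,x)-\lambda$ increases by at most $5$ in total, and by at least $Tv/5>4\delta$ between sampling instants. At a pass it is within $2\delta$ of an integer. So the interval holds at most $7$ passes.

\medskip
\emph{Step 5: the weights.} For each scale $v$, run the forecaster of Lemma~\ref{lem:forecast} for $\cH_v$ on the sequence $m^\circ$. Call $c$ \emph{slow} for $F$ if $|\partial_tF|\le4v_0$ somewhere on $S_c$. Let $w_F[c]$ be the sum of the following terms:
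\begin{itemize}
\item $1$, if $k\le\ell$ or $k>K-\ell$;
\item $1$, if $c$ is active and slow;
\item if $c$ is active, one term for each scale $v$ at which the expert of $F$ is awake at $c$. This term is $1/v$ if the forecaster is right, $1$ if it abstains, and $v$ if it is wrong.
\end{itemize}
The first terms sum to at most $2\ell J$. By \eqref{eq:active}, the second terms sum to at most $C\Lambda^4G$. At a given scale the right forecasts contribute at most $C\Lambda JW$, by \eqref{eq:active} with $5v$ in place of $v$. The wrong forecasts and abstentions contribute at most $\Lambda^CG$, by Lemma~\ref{lem:forecast}, \eqref{eq:experts} and Step 4. Hence $\sum_cw_F[c]\le\Lambda^CG$.

\medskip
\emph{Step 6: separation.} Let $F,F'$ be close with offset $M$. By \eqref{eq:band}, the function $F(\cdot,x_b)-F'(\cdot,x_b)-M$ has modulus at most $2$ at the sampling instants. On a unit interval in $[0,W]$, approximate it and its derivative within $1$ by a polynomial $P$ of degree $r\le C\Lambda$. Markov's inequality on that interval gives
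\[
\|P'\|_\infty\le2r^2\|P\|_\infty\le2r^2\big(3+T\|P'\|_\infty\big).
\]
Since $T<\Lambda^{-3}$, it follows that $\|P'\|_\infty\le C\Lambda^2$. Using \eqref{eq:band} again, for every observed band
\begin{equation}\label{eq:slopes}
|\partial_tF-\partial_tF'|\le C\Lambda^2\le v_0\qquad\text{on }[0,W]\times\clR_b .
\end{equation}

Let $c=(k,b)$ be the first cell with $m-m'\ne M$. If $k\le\ell$ or $k>K-\ell$, both weights are at least one. Otherwise $c\ne c_1$, so $m^\circ$ and $m'^\circ$ agree before $c$ and differ at $c$.

The cell $c$ is active for both inputs. Indeed, by closeness there are $k_-\in[k-\ell,k)$ and $k_+\in(k,k+\ell]$ at which $m-m'=M$ in band $b$. Suppose that $F$ has no fold in this band during $(k_-T,k_+T]$. Then $m'[k_-,b]=m'[k_+,b]\ne m'[k,b]$, so $F'$ has consecutive folds of opposite directions there. By Proposition~\ref{prop:dyn}(a) and \eqref{eq:slopes}, $F(\cdot,x_b)$ oscillates by at least $3/2-2\ell T\cdot C\Lambda^2\ge1$. So $c$ is active for $F$, and by symmetry for $F'$.

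If $c$ is slow for both inputs, both weights are at least one. Otherwise we may assume that $s\,\partial_tF>4v_0$ on $S_c$ for some sign $s$. The power of two $v$ with $v\le s\,\partial_tF(kT,x_b)<2v$ lies in $(2v_0,\rho]$, so it is a scale. By \eqref{eq:slopes}, the experts of $F$ and $F'$ at this scale are both awake at $c$. The forecaster has seen the same terms in both cases, and so it acts in the same way. If it abstains, both weights are at least one. If it names an integer, it is wrong for at least one input. That input has weight at least $v$, and the other has weight at least $1/v$.
\end{proof}

\subsection{Recovery}\label{sec:pf-rec}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main} (Upper bound)}]
We may assume \eqref{eq:snr}, since otherwise the bound exceeds one. For $F\in\cS$, let $\mathcal A_F$ be the open set of typical arrays $\zeta$ with
\[
|\zeta[c]|<a-\frac{\log w_F[c]}{a\mu^2}\qquad\text{whenever }w_F[c]>0 .
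\]
Markov's inequality for $\exp(\pm a\mu^2\zeta[c])$ shows that the condition at $c$ fails with probability at most $2w_F[c]e^{-a^2\mu^2/2}$. Propositions~\ref{prop:coarse} and~\ref{prop:weights} give
\[
\Pr(\zeta\notin\mathcal A_F)\le Ce^{-\mu^2}+2\Lambda^CGe^{-a^2\mu^2/2}\le L^\epsilon Ge^{-(1-\epsilon)\mu^2/8},
\]
because $L\ge\rho$ is large.

Say that $F$ \emph{explains} $Y$ if $Y-\bar F+m\in\mathcal A_F$. Suppose that $F$ and $F'$ both explain $Y$, with arrays $\zeta$ and $\zeta'$. By Proposition~\ref{prop:coarse} they are close, with some offset $M$. If $m-m'$ were not identically $M$, then at the cell given by Proposition~\ref{prop:weights} we would have
\[
2a=1-\kappa<|\zeta[c]-\zeta'[c]|<2a-\frac{\log(w_F[c]w_{F'}[c])}{a\mu^2}\le2a ,
\]
which is impossible. So all inputs that explain $Y$ have the same pattern up to a constant. The decoder adds this pattern, normalized to vanish at the first cell, to the samples. If no input explains $Y$, it adds zero. It is measurable, since the data explained by inputs with a given pattern form an open set. It succeeds whenever $\zeta\in\mathcal A_F$ for the true input $F$.
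\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main} (Lower bound)}]
Take $\phi$ and $\cK$ from Proposition~\ref{prop:many}. Let $\omega[k,b]\in\{0,1\}$ be any array, indexed by $0\le k\le K$ and the observed bands, that vanishes for $k\notin\cK$. There is a real trigonometric polynomial $g_\omega$, with frequencies in $[-\frac12,\frac12]^D$, such that
\begin{equation}\label{eq:signs}
\max_{x\in\clR_b}g_\omega(kT,x)\ \text{ is positive if }\omega[k,b]=1\text{ and negative if }\omega[k,b]=0 .
\end{equation}
To obtain it, take a continuous function equal to $1$ at the centres of the selected cross-sections and to $-1$ outside small neighbourhoods of these centres. Approximate it on the window by a polynomial. Then replace each variable $\xi$ by $\sin(\alpha\xi)/\alpha$ with $\alpha$ small.

Put
\[
F_\omega(t,x)=\big(\phi(t)+\delta g_\omega(t,x)\big)\,\frac{\sin\delta't}{\delta't}\prod_{d\ge2}\frac{\sin\delta'x_d}{\delta'x_d}.
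\]
Choose first $\delta>0$ and then $\delta'>0$ small enough for all of the finitely many $\omega$. Then $F_\omega\in\cS$, the difference $F_\omega-\phi$ is as small as we wish in $C^1$ near the window, and it satisfies \eqref{eq:signs} in place of $g_\omega$.

At time zero $F_\omega$ is slightly below $\phi$, so each observed band starts in the state $\lceil\phi(0)+\lambda\rceil-2$. The folds of $\phi$ in $[0,W]$ are finitely many, and $\phi'\ne0$ at each. Hence every band has the same sequence of folds as $\phi$, at times arbitrarily close to those of $\phi$. The pattern can therefore depend on $\omega$ only where $\phi$ folds at a sampling instant $kT$. If that fold is upward, it has occurred in band $b$ by time $kT$ exactly when $\max_{x\in\clR_b}F_\omega(kT,x)\ge\phi(kT)$, that is, when $\omega[k,b]=1$. If it is downward, then $k\notin\cK$ and it has occurred for every $\omega$. So the pattern of $F_\omega$ is $m_0+\omega$, with $m_0$ independent of $\omega$. As $1\notin\cK$, a successful decoder determines $\omega$.

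Let the $J|\cK|\ge G/200$ free entries of $\omega$ be independent fair bits. As $\delta,\delta'\to0$, the law of the samples tends in total variation to the Gaussian law with mean $\phi(kT)-m_0[k,b]-\omega[k,b]$ on cell $(k,b)$. In this limit each bit affects only its own $N^B$ samples. The posterior factorizes, and the best test for one bit errs with probability $Q(\mu/2)$. So no decoder finds all the bits with probability above $(1-Q(\mu/2))^{J|\cK|}$. The worst-case error is at least the average error, and the bound follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:fast} (Linear-time reconstruction)}]
Again we may assume \eqref{eq:snr}. Suppose that $\zeta$ is typical and that $|\zeta|<1/2-\kappa$ on all cells. This fails with probability at most
\[
Ce^{-\mu^2}+Le^{-(1-2\kappa)^2\mu^2/8}\le L^{1+\epsilon}e^{-(1-\epsilon)\mu^2/8}.
\]
Fix a list of at most $C$ affine sequences of length $\ell$ with slopes in $[-\frac38,\frac38]$, such that every such sequence is within $\kappa/100$ of an integer translate of a listed one. On each transverse run, the decoder picks a listed sequence $g$ for which $\dz{Y_j-g_j}>\kappa/8$ at fewer than $\ell_0$ indices.

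By \eqref{eq:band}, on the run $\bar F$ is within $\kappa/100$ of an affine sequence $g^*$ with slope in $[-\frac38,\frac38]$. So a valid choice of $g$ exists by (N1). For any valid choice, $\dz{g_j-g_j^*}\le\kappa/8+\kappa/10+\kappa/100<\kappa/4$ except at fewer than $2\ell_0$ indices. By Lemma~\ref{lem:run}, $g-\bar F$ is within $\kappa$ of one integer on the whole run. Rounding $g-Y$ therefore gives $m$ on the run up to a constant.

All transverse differences of $m$ are now known. Summing them gives $\tilde m[k,b]=m[k,b]+M[k]$ with unknown integers $M[k]$. By (N2), the slice means of $Y+\tilde m$ satisfy the hypothesis of Lemma~\ref{lem:slices}, which yields $M$ up to a constant. Forming $Y$ takes $O(LN^B)$ operations, and the rest takes at most $C(L+K\log\rho)\le CL$.
\end{proof}

\section{Conclusion}

For the multi-dimensional modulo-hysteresis operator at high dynamic range, and under (A1)--(A3), we have shown that
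\begin{itemize}
\item exact unfolding has a sharp threshold at $N^B=8(\sigma/h)^2\log\big(J(W+\sqrt{\rho W})\big)$ when the oversampling along the bands is at most polynomial in $\rho$;
\item the error probability decays exponentially in $N^B$ in every dimension $D\ge2$, with a constant that is optimal as $\rho\to\infty$;
\item at bounded oversampling along the bands, a linear-time decoder attains the threshold.
\end{itemize}
Three questions remain open.
\begin{enumerate}
\item Can an efficient decoder attain the threshold when the number of cells exceeds $G$ by a power of $G$?
\item What is the exact error exponent at a fixed, moderate $\rho$? Our proof needs a large $\rho_0$, and we have not optimized it.
\item How does the threshold change when $\Omega_1T_1$ exceeds $1/5$?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BJ} M. Beckmann and J. Jeschke, Generalized modulo hysteresis encoding, arXiv:2608.01270 (2026).
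\bibitem{BT} S. Beigi and L. Taghavi, Quantum speedup based on classical decision trees, \emph{Quantum} 4 (2020), 241.
\bibitem{BK} A. Bhandari and F. Krahmer, On identifiability in unlimited sampling, \emph{Proc. SampTA}, 2019.
\bibitem{BKR} A. Bhandari, F. Krahmer and R. Raskar, On unlimited sampling and reconstruction, \emph{IEEE Trans. Signal Process.} 69 (2021), 3827--3839.
\bibitem{BP} E. Bombieri and J. Pila, The number of integral points on arcs and ovals, \emph{Duke Math. J.} 59 (1989), 337--357.
\bibitem{BNST} C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov, Variable selection with Hamming loss, \emph{Ann. Statist.} 46 (2018), 1837--1875.
\bibitem{FT} M. Fanuel and H. Tyagi, Denoising modulo samples: $k$-NN regression and tightness of SDP relaxation, arXiv:2009.04850 (2020).
\bibitem{FB} D. Florescu and A. Bhandari, Multi-dimensional unlimited sampling and robust reconstruction, arXiv:2209.06426 (2022).
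\bibitem{FKB} D. Florescu, F. Krahmer and A. Bhandari, The surprising benefits of hysteresis in unlimited sampling: theory, algorithms and experiments, \emph{IEEE Trans. Signal Process.} 70 (2022), 616--630.
\bibitem{FSSW} Y. Freund, R. E. Schapire, Y. Singer and M. K. Warmuth, Using and combining predictors that specialize, \emph{Proc. STOC}, 1997, 334--343.
\bibitem{GKZ} I. M. Gelfand, M. M. Kapranov and A. V. Zelevinsky, \emph{Discriminants, Resultants, and Multidimensional Determinants}, Birkh\"auser, 1994.
\bibitem{LW} N. Littlestone and M. K. Warmuth, The weighted majority algorithm, \emph{Inform. and Comput.} 108 (1994), 212--261.
\bibitem{RO} E. Romanov and O. Ordentlich, Above the Nyquist rate, modulo folding does not hurt, \emph{IEEE Signal Process. Lett.} 26 (2019), 1167--1171.
\bibitem{RS} J. L. Romero and I. Shafkulovska, Stability in unlimited sampling, arXiv:2603.24425 (2026).
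\bibitem{SZB} A. Sayedi, M. Zadimoghaddam and A. Blum, Trading off mistakes and don't-know predictions, \emph{Proc. NIPS}, 2010.
\bibitem{Sur} A. Surroca, Sur le nombre de points alg\'ebriques o\`u une fonction analytique transcendante prend des valeurs alg\'ebriques, \emph{C. R. Math. Acad. Sci. Paris} 334 (2002), 721--725.
\bibitem{War} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.
\bibitem{Yan} W. Yan et al., Difference-based recovery for modulo sampling: tightened bounds and robustness guarantees, arXiv:2509.12971 (2025).
\end{thebibliography}

\end{document}
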